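# How Many Constraints Does a Robust Multicover Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Krumke, Schmidt and Streicher solve Robust Min-$q$-Multiset Multicover by two constraint generation methods. One adds sets of regions to an integer master problem, and the other adds demand scenarios. For every fixed $q$, we prove unconditional limits on both methods that hold however the constraints are selected.

On instances with $m\ge4$ locations, the worst-case number of scenarios needed to reach the optimal value is exactly $\binom{m}{\lfloor m/2\rfloor}$. Planar instances can require at least half as many. If there is only one scenario, linearly many sets suffice for $q\le2$, while exponentially many can be necessary for $q\ge3$.

Our main result concerns stopping early. Consider instances with at most $n$ locations and at most $n$ regions. Allow $e^t$ constraints, where $t\ge2\ln n$ and $L=\ln(n/t)$ is sufficiently large. The worst-case ratio between the optimum and the best master value is $qL\pm O(\ln L)$ for sets. For scenarios it lies between $(1-o(1))L/\ln L$ and $(1+o(1))L$. In particular, both methods can need $2^{\Omega(n)}$ iterations to come within any given constant factor of the optimum.

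## 1 Introduction

In *Robust Min-$q$-Multiset Multicover*, suppliers are placed at locations before the numbers of clients in the surrounding regions are known. Each supplier can serve $q$ clients from adjacent regions. The demand of each region lies in an interval, and the total demand is bounded by a budget. Krumke, Schmidt and Streicher [9] introduced this problem to plan the placement of emergency doctors.

They gave a *set formulation* and an *assignment formulation*, both of exponential size, and solved them by constraint generation. We call the two algorithms *setf* and *asf*, as they do. The first generates Benders feasibility cuts. The second is a column-and-constraint generation method in the sense of Zeng and Zhao [16]. In [9] the two separation problems are shown to be equivalent, but neither algorithm dominates the other experimentally. Both run much faster on road data than on comparable random data, and planar-like structure is suggested as the reason. The number of iterations is not analyzed.

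Related lower bounds mostly come from complexity theory. Separation is NP-hard here [9] and in two-stage robust network design [1]. General two-stage problems are classified in [11]. Chaplick, Gutowski and Krawczyk [4] proved that multiset defensive domination, a special case with $q=1$, is $\Sigma_2^p$-complete. Hence polynomially many scenarios cannot always certify the optimal value unless the polynomial hierarchy collapses. This consequence is conditional and does not bound the error of a small master problem. Set constraints of the same type are used computationally for defensive domination in [14].

For general integer programs with $m$ variables, Doignon's theorem [6] shows that at most $2^m$ inequalities certify the optimal value; see also [2]. Kaibel and Weltge [8] proved exponential lower bounds on the size of integer formulations without additional variables. These results do not settle our question. We have one fixed objective, and each scenario brings its own variables and implies exponentially many inequalities.

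In this paper we determine the worst-case number of scenarios exactly (Theorem 6) and show that planarity saves at most a factor of two (Theorem 7). We separate the two formulations exponentially for $q\ge3$ (Theorem 8). We then bound the error of a master problem in terms of its size (Theorem 10). For example, with $\exp(n^{1-\varepsilon})$ constraints and fixed $\varepsilon\in(0,1)$, the worst-case error factor is $(1+o(1))q\varepsilon\ln n$ for sets and $\Omega(\ln n/\ln\ln n)$ for scenarios. To our knowledge, these are the first unconditional lower bounds for the two methods.

Several tools are classical. The exact lower bounds follow the idea of hiding sets [8]. The matching upper bound combines the polymatroid greedy algorithm [7] with a chain decomposition [3], which is used in a similar way to test sorting networks [5]. The approximate upper bounds use randomized rounding [12] and inequalities of the kind introduced by Wolsey [15]. The approximate lower bound starts from the usual random set system with a large integrality gap. For ordinary set cover, however, one constraint per element makes the integer master problem exact. Our construction keeps a large gap even after exponentially many constraints have been added.

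Section 2 defines the master problems. Section 3 treats exact solutions and Section 4 approximate ones. One proof is deferred to the appendix.

## 2 Problem definition and master problems

Throughout, $q$ is a fixed positive integer. We write $N(\cdot)$ for neighborhoods and $x(F)=\sum_{i\in F}x_i$.

**Problem 1** (Robust Min-$q$-MSMC [9]).

**Instance:** A bipartite graph on *locations* $I$ and *regions* $J$, vectors $a\le b$ in $\mathbb Z_{\ge0}^J$, and an integer $\Gamma$. These define the set of *scenarios*
$$\mathcal U=\{\xi\in\mathbb Z^J: a\le\xi\le b,\ \xi(J)\le\Gamma\}.$$

**Task:** Minimize $x(I)$ over all $x\in\mathbb Z_{\ge0}^I$ that serve every scenario. Here $x$ *serves* $\xi$ if the $\xi_j$ clients of each region $j$ can be assigned to locations in $N(j)$ so that each location $i$ receives at most $qx_i$ clients.

We denote the optimal value by $z^*$. A scenario is *extreme* if $\xi(J)=\Gamma$.

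**Assumption 1.** Every region has a neighbor, $a(J)\le\Gamma\le b(J)$, and $\Gamma\ge1$.

Thus $0<z^*<\infty$. By the max-flow min-cut theorem [9, Lemma 4], $x$ serves $\xi$ if and only if
$$q\,x(N(S))\ge\xi(S)\qquad\text{for all }S\subseteq J. \tag{1}$$
Consequently, $x$ is feasible if and only if every $S\subseteq J$ satisfies
$$q\,x(N(S))\ge\tilde d_S:=\max_{\xi\in\mathcal U}\xi(S)=\min\{b(S),\,\Gamma-a(J\setminus S)\}. \tag{2}$$

**Definition 2.** For $\mathcal S\subseteq2^J$ and $\mathcal V\subseteq\mathcal U$, the values of the *master problems* are
$$
\begin{aligned}
z(\mathcal S)&=\min\{x(I): x\in\mathbb Z^I_{\ge0}\text{ satisfies (2) for all }S\in\mathcal S\},\\
z(\mathcal V)&=\min\{x(I): x\in\mathbb Z^I_{\ge0}\text{ serves all }\xi\in\mathcal V\}.
\end{aligned}
$$
Let $\kappa_{\rm set}$ be the least size of a family with $z(\mathcal S)=z^*$, and $\kappa_{\rm as}$ the least size of a family with $z(\mathcal V)=z^*$.

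The algorithms *setf* and *asf* start with an empty family. Each iteration solves the master problem and adds a set, respectively an extreme scenario, that the solution violates. They stop when the solution is feasible. They therefore need at least $\kappa_{\rm set}$, respectively $\kappa_{\rm as}$, iterations under every selection rule. Every scenario is dominated by an extreme one, so restricting $\mathcal V$ to extreme scenarios changes none of our bounds.

**Observation 3.** Replace each $S\in\mathcal S$ by a scenario attaining $\tilde d_S$. By (1), this does not decrease the master value. In particular, $\kappa_{\rm as}\le\kappa_{\rm set}$.

## 3 Reaching the optimal value

The lower bounds in this section use the following counting argument.

**Observation 4.** Let $X\subseteq\mathbb Z^I_{\ge0}$ consist of vectors with $x(I)<z^*$. If each scenario is served by all but at most one member of $X$, then $\kappa_{\rm as}\ge|X|$. If each constraint (2) is violated by at most one member of $X$, then $\kappa_{\rm set}\ge|X|$.

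Indeed, a smaller family leaves some member of $X$ feasible for the master problem. For the upper bound, we show that one scenario can replace a whole chain of sets.

**Lemma 5.** For every chain $S_1\subseteq\dots\subseteq S_r\subseteq J$ there is an extreme scenario $\xi$ with $\xi(S_k)=\tilde d_{S_k}$ for all $k$.

*Proof.* Order $J$ so that every $S_k$ is an initial segment. Start with $\xi=a$ and raise the entries to their upper bounds in this order, stopping as soon as $\xi(J)=\Gamma$. Every initial segment $S$ then satisfies
$$\xi(S)=a(S)+\min\{b(S)-a(S),\,\Gamma-a(J)\}=\tilde d_S.\qquad\square$$

**Theorem 6.** Every instance with $m$ locations satisfies
$$\kappa_{\rm as}\le\binom m{\lfloor m/2\rfloor}\qquad\text{and}\qquad\kappa_{\rm set}\le2^m.$$
For every $m\ge4$, the first bound is attained by an instance with $qm(m-1)$ regions, each of degree two, and with $a\equiv0$, $b\equiv1$.

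*Proof.* For $T\subseteq I$ let $J_T=\{j\in J:N(j)\subseteq T\}$. If $T=N(S)$, then $S\subseteq J_T$ and $N(J_T)=T$. The constraints (2) for the sets $J_T$ therefore imply all others, which gives $\kappa_{\rm set}\le2^m$.

Put $h=\lfloor m/2\rfloor$. The subsets of $I$ can be partitioned into $\binom mh$ chains [3]. The map $T\mapsto J_T$ preserves inclusion. By Lemma 5 and (1), one scenario per chain enforces (2) for all sets $J_T$. This proves the first bound.

For the lower bound, create $2q$ regions for each pair of locations, adjacent to exactly that pair. Set $a\equiv0$, $b\equiv1$ and
$$\Gamma=qh(h-2)+1.$$
Note that $|J_T|=q|T|(|T|-1)$.

Let $x$ be feasible and let $T$ index its $h$ smallest entries. Since $|J_T|\ge\Gamma$, we have $x(T)\ge h(h-2)+1$. Some entry in $T$, and hence every entry outside $T$, is then at least $h-1$. Thus
$$z^*\ge h(h-2)+1+(m-h)(h-1).$$

For each $T$ of size $h$, let $x^T$ equal $h-2$ on $T$ and $h-1$ elsewhere. Then $x^T(I)<z^*$. Suppose that $x^T$ does not serve $\xi$. By (1), some $W\subseteq I$ satisfies $qx^T(W)<\xi(J_W)$. We exclude two cases:

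- If $|W|\le h-1$, then $qx^T(W)\ge q|W|(h-2)\ge|J_W|$.
- If $|W|\ge h$ and $W\ne T$, then $W$ contains a location outside $T$. Hence $qx^T(W)\ge q(h(h-2)+1)\ge\Gamma$.

So $W=T$ and $\xi(J_T)=\Gamma$. If the same held for a second set $T'$ of size $h$, all $\Gamma$ clients would lie in $J_T\cap J_{T'}=J_{T\cap T'}$. This set has at most $q(h-1)(h-2)<\Gamma$ regions, a contradiction. Observation 4 completes the proof. $\square$

The upper bound can be realized by *asf*. Given a violated set $S$, add the scenario of the chain containing $N(S)$. The current solution does not serve this scenario, so no chain is used twice.

We next turn to planar instances. The following graph is that of the Knapsack reduction in [9] with one edge removed.

**Theorem 7.** For every $m\ge4$ there is an instance on a series-parallel, and hence planar, graph with $|I|=|J|=m$ and
$$\kappa_{\rm set}\ge\kappa_{\rm as}\ge\binom{m-1}{\lfloor m/2\rfloor}\ge\frac12\binom m{\lfloor m/2\rfloor}.$$

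*Proof.* Let $k=m-1$ and $h=\lfloor m/2\rfloor$, so that $1\le k-h\le h$. Take locations $0,\dots,k$ and regions $j_0,\dots,j_k$, where $N(j_0)=\{1,\dots,k\}$ and $N(j_i)=\{0,i\}$ for $i\ge1$. The graph consists of $k$ internally disjoint paths from $0$ to $j_0$. Set $a\equiv0$ and
$$b_{j_0}=q(k-h-1)+1,\qquad b_{j_i}=q\quad(i\ge1),\qquad\Gamma=q(h-1)+1.$$

Let $x$ be feasible, and suppose that exactly $r$ of the locations $1,\dots,k$ have no supplier. The corresponding regions force $x_0\ge\min\{r,h\}$. Moreover, $x(\{1,\dots,k\})$ is at least $k-r$, and it is at least $k-h$ because of $j_0$. Hence $z^*\ge k$.

For $T\subseteq\{1,\dots,k\}$ of size $h$, let $x^T$ equal $h-1$ at location $0$, zero on $T$, and one elsewhere. Then $x^T(I)=k-1$. Put $S_T=\{j_i:i\in T\}$.

The vector $x^T$ satisfies (2) for $\{j_0\}$ and for every proper subset of $S_T$. Every other set $S\ne S_T$ is adjacent to location $0$ and to a further occupied location, so $qx^T(N(S))\ge qh\ge\Gamma$. A scenario not served by $x^T$ therefore has $\xi(S_T)=\Gamma$. Since $h-1$ regions of $S_T$ hold at most $\Gamma-1$ clients, the support of $\xi$ is exactly $S_T$. Thus $\xi$ determines $T$, and Observation 4 applies. $\square$

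Although the two separation problems are equivalent, $\kappa_{\rm set}$ can be exponentially larger than $\kappa_{\rm as}$. Without uncertainty, this happens for exactly those $q$ for which [9] proves NP-completeness.

**Theorem 8.** Consider instances with $a=b$, for which $\kappa_{\rm as}=1$.

(a) If $q\le2$, then $\kappa_{\rm set}\le|J|$.

(b) If $q\ge3$, there are arbitrarily large outerplanar instances with unit demands and $\kappa_{\rm set}\ge2^{|J|/3}$.

*Proof.* Part (a) is proved in the appendix. For (b), let $k\equiv1\pmod q$. Take a central location $c$ and $k$ gadgets. Gadget $r$ has locations $i_{r0},i_{r1}$ and regions $u_r,v_{r0},v_{r1}$, where
$$N(u_r)=\{i_{r0},i_{r1}\},\qquad N(v_{rs})=\{i_{rs},c\}\quad(s=0,1).$$
The graph consists of $k$ six-cycles sharing $c$. Every region has one client.

A feasible $x$ has a supplier in each gadget. Choose one from each. These suppliers reach only two clients apiece, so $3k\le2k+q(x(I)-k)$. Hence $z^*\ge k+k/q$.

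For $\sigma\in\{0,1\}^k$, let $x^\sigma$ place one supplier at each $i_{r\sigma_r}$ and $(k-1)/q$ suppliers at $c$. Then $x^\sigma(I)<z^*$. Sets containing only regions $u_r$ satisfy (2). For every other set $S$ we have
$$q\,x^\sigma(N(S))-|S|=k-1+\sum_{r=1}^k\delta_r,$$
where $\delta_r$ is the contribution of gadget $r$.

If $S$ contains $u_r$ or $v_{r\sigma_r}$, then $\delta_r\ge q-3\ge0$. Otherwise, $\delta_r=-1$ if $v_{r,1-\sigma_r}\in S$, and $\delta_r=0$ if not. The only set violated by $x^\sigma$ is therefore $\{v_{r,1-\sigma_r}:1\le r\le k\}$. This set determines $\sigma$, and Observation 4 gives $\kappa_{\rm set}\ge2^k$. $\square$

## 4 Approaching the optimal value

The arguments of Section 3 only show that the last supplier is expensive to certify. We now show that a master problem of exponential size can miss almost all of the optimal value.

**Definition 9.** Let $\rho_{\rm set}(n,t)$ and $\rho_{\rm as}(n,t)$ be the suprema of
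$$\frac{z^*}{\max\{z(\mathcal S):|\mathcal S|\le e^t\}}\qquad\text{and}\qquad\frac{z^*}{\max\{z(\mathcal V):|\mathcal V|\le e^t\}},$$
respectively, over all instances with $|I|,|J|\le n$.

**Theorem 10.** There are constants $C$ and $L_0$, depending only on $q$, with the following property. For all positive integers $n,t$ with $t\ge2\ln n$ and $L:=\ln(n/t)\ge L_0$,
$$qL-C\ln L\ \le\ \rho_{\rm set}(n,t)\ \le\ qL+C\ln L$$
and
$$\frac L{\ln L+3}\ \le\ \rho_{\rm as}(n,t)\ \le\ L+C\sqrt L\,\ln L.$$
The lower bounds hold already for instances with $a\equiv0$ and $b\equiv1$.

We use two standard estimates, cf. [10]. A binomial variable with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$. Further, let $f$ be a function of $B$ independent random variables that changes by at most one when one variable changes. Then, for $u>0$,
$$\Pr[f\ge\mathbb Ef+u]\le e^{-2u^2/B},\qquad\Pr[f\le\mathbb Ef-u]\le e^{-2u^2/B}. \tag{3}$$

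### 4.1 The lower bounds

The regions of our instance form many groups. Each group has its own location, called its *hub*, and all groups share a *pool* of further locations. Every cheap placement in the pool misses $\Gamma$ regions of every group, so it must be supplemented by $\Gamma/q$ suppliers at every hub. For a scenario fixed in advance, however, a random placement serves almost all clients, and a small reserve at each hub covers the rest.

Fix integers $\ell\ge100q$ and $t\ge1$, and put
$$w=\ell^7t,\qquad\Gamma=w/\ell,\qquad\Delta=w/\ell^3,\qquad p=2\ell^6w,\qquad g=q\ell^2.$$
These are integers, and $\Delta^2/w=\ell t$.

There are $g$ groups, each with $\lceil16pe^{\ell+1}\rceil$ regions. The locations are the $g$ hubs and a pool $P$ of size $p$. Region $j$ is adjacent to the hub of its group and to a set $A_j\subseteq P$ chosen below. We write $A(S)=\bigcup_{j\in S}A_j$. Set $a\equiv0$ and $b\equiv1$, so that $\tilde d_S=\min\{|S|,\Gamma\}$. Since $g\le p$ and $\ell\ge100q$,
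$$|I|\le|J|\le q\ell^2\bigl(32\ell^{13}te^{\ell+1}+1\bigr)\le\ell^{16}e^\ell t. \tag{4}$$

**Lemma 11.** The sets $A_j$ can be chosen with the following properties.

(a) Every $S\subseteq J$ with $|S|\le\Gamma$ satisfies
$$\frac{|A(S)|}p\ge\frac{(1-1/\ell)|S|-\Delta}w.$$

(b) For every $Z\subseteq P$ with $|Z|\le\ell w$, every group contains at least $\Gamma$ regions $j$ with $A_j\cap Z=\emptyset$.

*Proof.* Put each pool location into each $A_j$ independently with probability $1/w$.

For $|S|=s\le\Gamma$, the size of $A(S)$ is binomial with $p$ trials and success probability
$$1-(1-1/w)^s\ge\frac sw-\frac{s^2}{2w^2}\ge\Bigl(1-\frac1\ell\Bigr)\frac sw.$$
By (3), the set $S$ violates (a) with probability at most $e^{-2p/\ell^6}=e^{-4w}$. By (4), the number of sets to consider is at most
$$(e|J|/\Gamma)^\Gamma\le(\ell^{10}e^{\ell+1})^\Gamma\le e^{2\ell\Gamma}=e^{2w}.$$
Thus (a) fails with probability at most $e^{-2w}$.

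Now fix a group and a set $Z$ as in (b). Each region avoids $Z$ independently with probability at least $(1-1/w)^{\ell w}\ge e^{-\ell-1}$. The expected number of such regions in the group is at least $16p$. With probability at least $1-e^{-2p}$, there are at least $8p\ge\Gamma$ of them. Hence (b) fails with probability at most $g2^pe^{-2p}\le pe^{-p}\le1/e$.

The two failure probabilities sum to less than one. $\square$

We fix such a choice for the rest of this subsection.

**Lemma 12.** The instance satisfies $z^*\ge\ell w$.

*Proof.* Suppose that $x$ is feasible and $x(I)<\ell w$. Apply Lemma 11(b) to the occupied pool locations. Every group has $\Gamma$ regions that only its hub can serve. Every hub therefore holds at least $\Gamma/q$ suppliers. This gives $x(I)\ge g\Gamma/q=\ell w$, a contradiction. $\square$

**Lemma 13.** Every family $\mathcal S$ of at most $e^t$ sets satisfies $z(\mathcal S)\le(1+6q^2/\ell)\,w/q$.

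*Proof.* Place $3\Delta$ suppliers at every hub. Place
$$B=\left\lceil\frac w{q(1-1/\ell)}\right\rceil\le2w$$
further suppliers independently and uniformly in $P$. The resulting vector $x$ has cost $B+3qw/\ell\le(1+6q^2/\ell)w/q$.

Fix a nonempty set $S$ and choose $S'\subseteq S$ of size $\tilde d_S$. The variable $W=x(A(S'))$ is binomial with $B$ trials. Lemma 11(a) gives $\mathbb EW\ge\tilde d_S/q-2\Delta$. Since $N(S)$ also contains a hub,
$$x(N(S))-\tilde d_S/q\ \ge\ \Delta+W-\mathbb EW. \tag{5}$$
By (3), the constraint of $S$ is violated with probability at most $e^{-2\Delta^2/B}\le e^{-\ell t}$. As $e^te^{-\ell t}<1$, some outcome satisfies all constraints of $\mathcal S$. $\square$

A scenario can imply exponentially many set constraints, so this union bound does not carry over to the assignment formulation. We estimate the size of a matching instead.

**Lemma 14.** Every family $\mathcal V$ of at most $e^t$ scenarios satisfies $z(\mathcal V)\le(\ln\ell+2)\,w$.

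*Proof.* Place $\lceil(\Gamma/\ell+3\Delta)/q\rceil$ suppliers at every hub. Let $\gamma=(1-1/\ell)/w$, and place $B=\lceil(\ln\ell)/\gamma\rceil\le\ell w$ suppliers independently and uniformly in $P$. Since $\ell\ge100q$, the total cost is at most
$$\Bigl(w\ln\ell+\frac{w\ln\ell}{\ell-1}+1\Bigr)+\Bigl(w+\frac{3w}\ell+g\Bigr)\le(\ln\ell+2)\,w.$$

Fix a scenario. It has one client in each region of some set $S$ with $|S|\le\Gamma$. Consider a maximum matching between these clients and the $B$ pool suppliers, in which each supplier serves at most one adjacent client. Let $D$ be the number of unmatched clients.

To bound $\mathbb ED$, reveal the suppliers one at a time. Match each to an adjacent unmatched client if there is one. Let $U_k\subseteq S$ be the unmatched set after $k$ steps. Given the first $k$ steps, the next supplier is matched with probability $|A(U_k)|/p$. By Lemma 11(a), this is at least $\gamma|U_k|-\Delta/w$. Hence
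$$\mathbb E|U_{k+1}|\le(1-\gamma)\,\mathbb E|U_k|+\Delta/w,$$
and therefore
$$\mathbb ED\le\mathbb E|U_B|\le\Gamma e^{-\gamma B}+\frac\Delta{w\gamma}\le\frac\Gamma\ell+2\Delta.$$

Moving one supplier changes $D$ by at most one. By (3),
$$\Pr[D>\Gamma/\ell+3\Delta]\le e^{-2\Delta^2/B}\le e^{-2t}.$$
Outside this event, every unmatched client can be served at its own hub. Since $e^te^{-2t}<1$, some outcome serves all of $\mathcal V$. $\square$

*Proof of the lower bounds in Theorem 10.* Take $\ell=\lfloor L-16\ln L\rfloor$, which is at least $100q$ if $L_0$ is large enough. By (4), the instance has $|I|\le|J|\le n$. Lemmas 12–14 give
$$\rho_{\rm set}(n,t)\ge\frac{q\ell}{1+6q^2/\ell}\ge q\ell-6q^3,\qquad\rho_{\rm as}(n,t)\ge\frac\ell{\ln\ell+2}.$$
Both claims follow for sufficiently large $C$ and $L_0$. $\square$

**Corollary 15.** For every $\alpha>1$ there are a constant $\eta>0$ and arbitrarily large instances with $|I|\le|J|$ on which the following holds. Under every selection rule, the master values of *setf* and *asf* stay below $z^*/\alpha$ as long as at most $e^{\eta|J|}$ sets or scenarios have been added.

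*Proof.* Fix $\ell\ge100q$ with $\ell/(\ln\ell+2)>\alpha$, put $\eta=\ell^{-16}e^{-\ell}$, and let $t$ grow. Apply (4), Lemmas 12 and 14, and Observation 3. $\square$

**Remark 16.** Lemma 13 remains true if the master problem may use any $e^t$ linear inequalities in $x$ that are valid for the linear relaxation of (2). Thus aggregated Benders cuts do not help.

To see this, let $s_S$ be the left side of (5) and put $\theta=4\Delta/B$. Hoeffding's bound $\mathbb Ee^{-\theta(W-\mathbb EW)}\le e^{\theta^2B/8}$ gives $\mathbb Ee^{-\theta s_S}\le e^{-2\Delta^2/B}\le e^{-\ell t}$. By convexity, the same estimate holds for every convex combination of the $s_S$ with $S\neq\emptyset$. Such a combination is therefore negative with probability at most $e^{-\ell t}$. By Farkas' lemma, each valid inequality follows from $x\ge0$ and the nonnegativity of one such combination. The union bound applies as before.

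### 4.2 The upper bounds

We put all small sets into the master problem, together with the constraints that determine the value of a linear relaxation. Large sets are handled by rounding. Throughout, we fix an instance with $|I|,|J|\le n$ and let $t$ and $L$ be as in Theorem 10, with $L\ge16q^2$.

**Lemma 17.** For every $v\in\mathbb R^I_{\ge0}$ and $\beta\ge1$ there is a vector $Y\in\mathbb Z^I_{\ge0}$ with
$$Y(I)\le\frac{L+1}{L-1}\bigl(L+(\beta+4)\ln L\bigr)\,v(I)$$
and the following property. If $k\ge t/L^2$ is an integer and $R\subseteq J$ satisfies $|R|\le k$ and $v(N(R))\ge k$, then $Y(N(R))\ge\beta k$.

*Proof.* Let the $Y_i$ be independent Poisson variables with means $\lambda v_i$, where
$$\lambda(1-1/L)=L+(\beta+4)\ln L.$$
For a pair $(k,R)$ as in the statement,
$$\Pr[Y(N(R))<\beta k]\le L^{\beta k}\,\mathbb EL^{-Y(N(R))}\le L^{\beta k}e^{-\lambda k(1-1/L)}=(e^LL^4)^{-k}.$$

For a given $k$, there are at most $(e^{L+1}L^2)^k$ sets $R$. This follows from the bound $(en/k)^k$ if $k\le n$, and from the bound $2^n$ otherwise. The probability that some pair fails is thus at most
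$$\sum_{k\ge1}(e/L^2)^k<\frac1{L+1}.$$
By Markov's inequality, $Y(I)$ exceeds $(1+1/L)\lambda v(I)$ with probability at most $L/(L+1)$. Some outcome avoids both events. $\square$

*Proof of the upper bounds in Theorem 10.* Call $S$ *essential* if $\tilde d_S\ge|S|$. It suffices to verify (2) for essential sets. Indeed, if $\xi$ attains $\tilde d_S$, then $S'=\{j\in S:\xi_j\ge1\}$ satisfies $\tilde d_{S'}=\tilde d_S\ge|S'|$ and $N(S')\subseteq N(S)$.

Put $s_0=t/(4L)$, and let $\mathcal S_0$ consist of all nonempty sets of at most $s_0$ regions. Then
$$|\mathcal S_0|\le(en/s_0)^{s_0}=\exp\Bigl(\frac t{4L}\bigl(L+\ln(4eL)\bigr)\Bigr)\le e^{t/2}.$$
Since $|I|\le n\le e^{t/2}$, we have $|\mathcal S_0|+|I|\le e^t$.

*Set formulation.* Let $x^*$ minimize $x(I)$ over all real $x\ge0$ satisfying (2). A basic optimal dual solution has at most $|I|$ nonzero entries. Add the corresponding sets to $\mathcal S_0$ and call the result $\mathcal S$. Then $|\mathcal S|\le e^t$ and $x^*(I)\le z(\mathcal S)$.

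Let $\bar x$ be an optimal solution of this master problem. Take $Y$ from Lemma 17 with $v=qx^*$ and $\beta=1$. For an essential set $S$ with $|S|>s_0$, the lemma applies with $R=S$ and $k=\tilde d_S$, and gives $Y(N(S))\ge\tilde d_S$. The smaller sets are satisfied by $\bar x$. Thus $\bar x+Y$ is feasible, and
$$z^*\le(qL+O(\ln L))\,z(\mathcal S).$$

*Assignment formulation.* Every integer vector $x$ serving $\xi$ satisfies
$$\sum_{i\in I}\min\{q,\ \xi(N(i)\cap S)\}\,x_i\ge\xi(S)\qquad\text{for all }S\subseteq J. \tag{6}$$
Indeed, location $i$ serves at most $\min\{qx_i,\xi(N(i)\cap S)\}$ clients from $S$. As $x_i$ is an integer, this is at most the $i$th summand.

Let $x^*$ now minimize $x(I)$ over all real $x\ge0$ satisfying (6) for all $\xi\in\mathcal U$. Again, at most $|I|$ inequalities determine the optimal value. Let $\mathcal V$ consist of their scenarios and of one scenario attaining $\tilde d_S$ for each $S\in\mathcal S_0$. Then $|\mathcal V|\le e^t$ and $x^*(I)\le z(\mathcal V)$. An optimal master solution $\bar x$ satisfies (2) on $\mathcal S_0$.

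Put $\varepsilon=L^{-1/2}$, and take $Y$ from Lemma 17 with $v=x^*/(1-\varepsilon)$ and $\beta=1/\varepsilon$. Let $S$ be essential with $|S|>s_0$. Write $d=\tilde d_S$ and choose $\xi$ with $\xi(S)=d$. Put $k=\lceil\varepsilon d/q\rceil$. Since $d>s_0$ and $L\ge16q^2$, we have $k\ge t/L^2$.

Draw $k$ regions from $S$ independently, taking $j$ with probability $\xi_j/d$, and let $R$ be the set of regions drawn. Write $c_i=\min\{q,\xi(N(i)\cap S)\}$. Since $(k-1)c_i\le\varepsilon d$,
$$\Pr[i\in N(R)]\ge1-\Bigl(1-\frac{c_i}d\Bigr)^k\ge\frac{kc_i}d\Bigl(1-\frac{(k-1)c_i}{2d}\Bigr)\ge(1-\varepsilon)\frac{kc_i}d.$$
Together with (6), this gives $\mathbb E\,v(N(R))\ge k$. Some $R\subseteq S$ therefore has $|R|\le k$ and $v(N(R))\ge k$. By Lemma 17,
$$Y(N(S))\ge Y(N(R))\ge k/\varepsilon\ge d/q.$$
Hence $\bar x+Y$ is feasible, and $z^*\le(L+O(\sqrt L\ln L))\,z(\mathcal V)$. $\square$

## 5 Conclusion

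No separation rule makes either constraint generation method converge quickly on all instances. The worst-case number of scenarios is exactly the central binomial coefficient, and a planar graph can force at least half of it. Even a constant-factor bound on the optimum can require $2^{\Omega(n)}$ constraints.

For the set formulation, we determined the trade-off between size and error including its leading constant. The worst-case error of the assignment formulation is asymptotically smaller by a factor of at least $q$. We did not determine its exact order, which lies between $L/\ln L$ and $L$.

The upper bounds of Theorem 10 assert that good families exist, not that they can be found efficiently. Our lower bounds do not cover arbitrary cuts for the integer hull or auxiliary variables other than assignments. Improving the worst-case bounds requires strengthening the master problem itself, for example in one of these ways.

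## References

[1] A. Atamtürk and M. Zhang. Two-stage robust network flow and design under demand uncertainty. *Operations Research* 55(4):662–673, 2007.

[2] A. Basu, M. Conforti, G. Cornuéjols, R. Weismantel and S. Weltge. Optimality certificates for convex minimization and Helly numbers. arXiv:1610.08648, 2016.

[3] N. G. de Bruijn, C. van Ebbenhorst Tengbergen and D. Kruyswijk. On the set of divisors of a number. *Nieuw Archief voor Wiskunde* 23:191–193, 1951.

[4] S. Chaplick, G. Gutowski and T. Krawczyk. A note on the complexity of defensive domination. arXiv:2504.14390, 2025.

[5] M. J. Chung and B. Ravikumar. Bounds on the size of test sets for sorting and related networks. *Discrete Mathematics* 81:1–9, 1990.

[6] J.-P. Doignon. Convexity in cristallographical lattices. *Journal of Geometry* 3:71–85, 1973.

[7] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 69–87, 1970.

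[8] V. Kaibel and S. Weltge. Lower bounds on the sizes of integer programs without additional variables. arXiv:1311.3255, 2013.

[9] S. O. Krumke, E. Schmidt and M. Streicher. Robust multicovers with budgeted uncertainty. arXiv:1812.04622, 2018.

[10] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, 148–188, 1989.

[11] M. Poss, J. Kurtz, M. Goerigk and D. Henke. The complexity landscape of robust (integer) linear programming. arXiv:2608.21574, 2026.

[12] P. Raghavan and C. D. Thompson. Randomized rounding: a technique for provably good algorithms and algorithmic proofs. *Combinatorica* 7:365–374, 1987.

[13] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[14] B. Varol, T. Ekim and K. Tanınmış. A Benders decomposition approach for the $k$-defensive domination problem. arXiv:2605.17982, 2026.

[15] L. A. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica* 2:385–393, 1982.

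[16] B. Zeng and L. Zhao. Solving two-stage robust optimization problems using a column-and-constraint generation method. *Operations Research Letters* 41(5):457–461, 2013.

## A Small certificates for $q\le2$

*Proof of Theorem 8(a).* Let $d=a=b$ be the demand vector. If $q=1$, then $z^*=d(J)$, and the single set $J$ suffices.

Let $q=2$. As in the appendix of [9], form a graph $H$ whose vertices are the clients. Two clients are adjacent if their regions have a common neighbor. Let $\nu$ be the size of a maximum matching in $H$. One supplier for each matched pair and one for each unmatched client give $z^*\le|V(H)|-\nu$.

By the Tutte–Berge formula [13, Chapter 24], some $W\subseteq V(H)$ satisfies
$$\nu=|W|+\sum_K\lfloor|K|/2\rfloor,$$
where $K$ ranges over the components of $H-W$. Hence $z^*\le\sum_K\lceil|K|/2\rceil$.

Let $S_K$ be the set of regions containing a client of $K$. The sets $N(S_K)$ are pairwise disjoint, since a common location would join two components. In particular, the sets $S_K$ are disjoint, so there are at most $|J|$ of them. The constraint of $S_K$ forces $x(N(S_K))\ge\lceil|K|/2\rceil$. Summing over $K$ shows that this family has master value $z^*$. $\square$
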